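# The simple iterative algorithm for maxcut attains the Edwards–Erdős bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple iterative (SI) algorithm of Shao, Zhang and Zhang reaches a local optimum of the maxcut problem, and such a cut may carry only half of the total weight $W$. We show that its random tie-breaking guarantees more. On every connected graph with $n$ vertices and positive integer weights, SI almost surely ends at a cut value of at least $W/2+(n-1)/4$. This follows from an inequality, sharp for every $R$, for cuts that remain locally optimal under $R$ parallel rounds of value-preserving flips. On unweighted graphs, the worst-case expected number of iterations needed to reach $W/2+\eta$ is $\exp((1+o(1))\eta^2/2n)$ for $\sqrt{n\ln n}\ll\eta\ll n$.

## 1. Introduction

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices and positive integer weights $w_{ij}$ of sum $W$. We identify a cut with a vector $x\in\{\pm1\}^n$ and write $\operatorname{cut}(x)$ for the weight of the edges joining its two sides. The Edwards–Erdős bound [Edw73, Edw75], extended to weights in [PT86], says that some cut satisfies
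$$\operatorname{cut}(x)\ge \frac W2+\frac{n-1}4. \tag{1.1}$$
Complete graphs of odd order show that it is sharp.

Two kinds of algorithms are relevant to (1.1). Those of the first kind build a cut from a decomposition of the graph, a special vertex order or a spanning tree [PT86, NT93, EGK97, GY21], and can even exceed the bound by a prescribed constant whenever this is possible [CJM11]. Those of the second kind improve a given cut locally. Moving one vertex at a time while the value increases guarantees only $W/2$, and it may take exponentially many steps when the weights are large [SY91]. The closest precursor of the present paper is the study by Bylka, Idzik and Tuza [BIT99] of local switching algorithms and analogues of (1.1).

The SI algorithm [SZZ18] maximizes $I(x)/\|x\|_\infty$, where $I(x)=\sum_{\{i,j\}\in E}w_{ij}|x_i-x_j|$. Its values stabilize after finitely many steps, at cuts that no single flip improves [SZZ18, Theorem 3.7]. However, both the subgradient and the solution of the inner subproblem are selected at random in case of ties, so the iterates can keep moving at a local optimum. We ask what these random choices are worth.

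The answer has three parts. First, SI almost surely attains (1.1), with no modification and from any nonconstant initial point (see Theorem 3.4). The reason is that at most $\log_2 n$ rounds of value-preserving flips expose an improving flip in any cut violating (1.1). We find the exact guarantee for every number of rounds (see Theorem 3.3). To our knowledge, (1.1) has not been derived from such flips before. Second, both random choices matter. With arbitrary tie-breaking in the subgradient the sharp guarantee is $W/2+n/6$, and with no randomness it is $W/2$ (see Theorem 3.6). Finally, we determine the exponent of the worst-case running time (see Theorem 4.1). It is exponential even without weights. For bounded degrees and $p=\infty$, in contrast, nearly the whole surplus in (1.1) is obtained in a number of steps independent of $n$ (see Theorem 4.2).

Section 2 translates SI into a rule for flipping vertices. The guarantees are proved in Section 3 and the running times in Section 4. Section 5 lists open questions.

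## 2. An equivalent discrete iteration

Fix $p\in[1,\infty]$ and a nonconstant $x^0\in\mathbb R^n$. We scale every iterate so that $\|x^k\|_\infty=1$ and put $r^k=I(x^k)$. For a cut, $r^k=2\operatorname{cut}(x^k)$. One step of SI from $x=x^k$ is as follows [SZZ18, Section 3].

**(a)** The $i$-th coordinates of the subgradients of $I$ at $x$ fill an interval. Let $\bar p_i$ be its left endpoint if $x_i=1$, its right endpoint if $x_i=-1$, and otherwise the endpoint of larger modulus (the right one in a tie). List the vertices in increasing lexicographic order of $(x_i,\bar p_i)$. Let $s_i$ be the weight of the edges from $i$ to earlier vertices minus the weight of those to later vertices.

**(b)** Minimize $r^k\|y\|_\infty-(y,s)$ over $\|y\|_p=1$. The minimizers, rescaled to sup norm one, form a polytope, and $x^{k+1}$ is one of its vertices.

The order of tied vertices in (a) and the vertex in (b) are random in [SZZ18, Section 4.1]. Unless stated otherwise, we choose both uniformly, with fresh randomness at each step. The vector $s$ has integer entries and satisfies
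$$r^k=(x,s)\le\|s\|_1,\qquad (y,s)\le I(y)\quad\text{for all }y.$$
Call the step *increasing* if $r^{k+1}>r^k$.

**Lemma 2.1.**

1. If $\|s\|_1=r^k$ or $p=\infty$, then $x_i^{k+1}$ is the sign of $s_i$ wherever $s_i\neq0$, the other coordinates are independent fair signs, and $r^{k+1}\ge\|s\|_1$.
2. If $\|s\|_1>r^k$, the step is increasing.
3. There are at most $2W$ increasing steps.

*Proof.* Inductively $r^k\ge r^0>0$, so $s\ne0$. In (1), Hölder's inequality shows that the polytope is the face of $[-1,1]^n$ on which $(y,s)=\|s\|_1$. This proves (1), and also (2) for $p=\infty$.

Let $p<\infty$ and $\|s\|_1>r^k$. Then the minimum in (b) is $-c$ for some $c>0$. Hence $(v,s)-r^k\|v\|_\infty-c\|v\|_p\le0$ for all $v$, with equality at $y=x^{k+1}$. Put $J=\{i:|y_i|=1\}$. Multiply the coordinates of $y$ outside $J$ by $t$ and differentiate at $t=1$. This gives
$$\sum_{i\notin J}y_is_i=c\|y\|_p^{1-p}\sum_{i\notin J}|y_i|^p\ge0,\qquad\text{and so}\qquad \sum_{i\in J}y_is_i-r^k=c\|y\|_p^{1-p}|J|>0 .$$
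Thus $r^k<\sum_{i\in J}y_is_i\le(y,s)\le r^{k+1}$, which proves (2).

For every increasing step, the interval $(r^k,r^{k+1}]$ contains an integer, namely $r^{k+1}$ in case (1) and $\sum_{i\in J}y_is_i$ otherwise. Since $0<r^k\le2W$, (3) follows. ∎

For a cut $x$, define the *margin* $h_v(x)$ as the weight of the cut edges at $v$ minus the weight of the uncut edges at $v$. With $M(x)=\sum_vh_v(x)$ we have
$$\operatorname{cut}(x)=\frac W2+\frac{M(x)}4 .$$
A vertex is *neutral* if its margin is zero. A cut is *stable* if no margin is negative. A *round* flips an independent set of neutral vertices, possibly empty. A round preserves $M$, and the flipped vertices remain neutral.

At a cut we have $\bar p_i=x_ih_i$. So (a) lists the negative side by decreasing margin and then the positive side by increasing margin. Say that $j$ *precedes* $i$ if they are on the same side and $j$ is nearer to the place where the two sides meet. In this case $h_j\le h_i$. The definition of $s$ becomes
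$$x_is_i=h_i+2\sum_{j\text{ precedes }i}w_{ij}. \tag{2.1}$$
Call a neutral vertex *free* if none of its neighbors precedes it.

**Lemma 2.2.** From an unstable cut the step is increasing. From a stable cut, the free vertices receive independent fair signs and the other vertices keep their signs. Any prescribed round is then performed with probability at least $4^{-n}$.

*Proof.* If a side contains a negative margin, the vertex that precedes all others on that side has $x_is_i<0$. Hence $\|s\|_1>r^k$.

If $x$ is stable, (2.1) gives $\|s\|_1=r^k$, and $s_i=0$ exactly at the free vertices. An independent set $A$ of neutral vertices wins all ties against $V\setminus A$ with probability at least $1/\binom n{|A|}\ge2^{-n}$, and its vertices are then free. With probability at least $2^{-n}$ the signs flip exactly $A$. ∎

On each side, the free vertices are selected by the random-priority rule of Luby [Lub86], which was used for parallel Glauber dynamics in [FSY17].

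Let $\tau_\eta$ be the first $k$ with $r^k/2\ge W/2+\eta$.

**Corollary 2.3.** The iterates are eventually stable cuts of a constant value. Suppose that from every stable cut with $M<4\eta$, whatever the past, one of the next $L$ steps is increasing with probability at least $\pi>0$. Then $\mathbb E\tau_\eta\le2W(L+1)/\pi$.

*Proof.* A step that is not increasing produces a cut, and this cut is stable unless the following step is increasing. With Lemma 2.1(3), this gives the first assertion.

Divide time into blocks of $L+1$ steps. By the same observation, a block beginning before $\tau_\eta$ contains an increasing step with conditional probability at least $\pi$. So the expected number of such blocks is at most $2W/\pi$. ∎

## 3. Quality of the final cut

### 3.1. Cuts that remain stable for several rounds

A cut is *$R$-stable* if every cut obtained from it by at most $R$ rounds is stable. We use the following fact repeatedly:
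$$\text{in a 1-stable cut, every edge between neutral vertices is uncut.} \tag{3.1}$$
Otherwise, flipping one end would give the other a negative margin.

A *pair* $(z,A)$ consists of a cut $z$ and an independent set $A$ of neutral vertices. Its *cube* $Q(z,A)$ is the set of cuts that agree with $z$ outside $A$. Let $d(A)$ be the sum of the weighted degrees in $A$, and let $c(u,A)$ be the weight of the cut edges from $u$ to $A$. The least margin of $u$ over the cube is
$$\mu_u=h_u(z)-2c(u,A).$$
The mean margin of $u$ over the cube is $\mu_u$ plus the weight of all edges from $u$ to $A$. Since $M$ is constant on the cube, writing $\mu(X)=\sum_{u\in X}\mu_u$ gives
$$M(z)=d(A)+\mu(V). \tag{3.2}$$

Let $B_A$ be the spanning subgraph of $G$ formed by the edges that meet $A$. An edge of $G$ leaving a component of $B_A$ has both ends outside $A$, so it has the same status, cut or uncut, throughout the cube. A component $H$ of $B_A$ is called

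- *tight* if it is a tree with unit weights and $\mu_u=0$ for all $u\in H$;
- *loose* if it is tight and some uncut edge leaves it;
- *settled* if it is tight, not loose, and some edge leaves it at a vertex of $H$ that is neutral in $z$.

Let $t(z,A)$ be the number of tight components that are not settled.

**Lemma 3.1 (counting).** If $z$ is 1-stable, then $M(z)\ge d(A)$ and $M(z)\ge n-t(z,A)$.

*Proof.* All $\mu_u$ are nonnegative, so the first inequality follows from (3.2). For a component $H$ put
$$\operatorname{ex}(H)=d(A\cap H)+\mu(H)-|H|.$$
These integers sum to $M(z)-n$. As $H$ is connected, $\operatorname{ex}(H)\ge\mu(H)-1$. Moreover, $\operatorname{ex}(H)=-1$ exactly when $H$ is tight.

For each settled $H$, choose an edge $q_Hv_H$ leaving $H$ at a neutral vertex $q_H\in H$. All edges leaving $H$ are cut, so by (3.1) the vertices $q_H$ are pairwise nonadjacent.

Fix a vertex $v$, and let $j_v$ be the number of settled $H$ with $v_H=v$. Flip the corresponding vertices $q_H$, together with the vertices of $A$ joined to $v$ by cut edges. The latter have all their neighbors in the component of $v$, so this is a round. It leaves $v$ with margin at most $\mu_v-2j_v$. Therefore $\mu_v\ge2j_v$.

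A component with $\sum j_v=j\ge1$ is thus not tight and has excess at least $2j-1\ge j$. Hence the total excess of the components that are not tight is at least the number of settled components. This gives $M(z)-n\ge-t(z,A)$. ∎

The next lemma is the main step. Its halving is reminiscent of Borůvka's spanning tree algorithm, except that components may also split here.

**Lemma 3.2 (halving).** Suppose that every cut in $Q(z,A)$ is 1-stable and that $V$ is not a single tight component. Then there is a pair $(z',A')$ with $z'\in Q(z,A)$ and
$$2\,t(z',A')\le\min\{t(z,A),\ d(A')-d(A)\}.$$

*Proof.* Let $\ell\le t(z,A)$ be the number of loose components. We construct a pair with $d(A')\ge d(A)+\ell$ and $2t(z',A')\le\ell$.

*Step 1: the cut $z'$.* Since $G$ is connected, some edge leaves each tight component $H$. Choose one, uncut if $H$ is loose, and root the tree $H$ at its end $q_H\in H\setminus A$. Choose $z'\in Q(z,A)$ so that, in every tight component, the edge from each vertex of $A$ to its parent is uncut. From now on, cut edges, neutral vertices and $c(\cdot,\cdot)$ refer to $z'$.

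Let $K_H$ be the set of vertices reached from $q_H$ along uncut edges of the tree $H$, including $q_H$ itself. If $u\in K_H\setminus A$, then all edges from $u$ to $A$ are uncut tree edges. So $h_u(z')=\mu_u=0$, and all neighbors of $u$ in $A$ lie in $K_H$. Consequently
$$\text{all vertices of }K_H\text{ are neutral, and no edge joins }K_H\text{ to }A\setminus K_H. \tag{3.3}$$
The uncut edges meeting $A\cap K_H$ are exactly the $|K_H|-1$ tree edges inside $K_H$. Half of the weight at a neutral vertex is uncut, so $d(A\cap K_H)=2(|K_H|-1)$.

*Step 2: the set $A'$.* For each loose $H$, start with $D_H=\{q_H\}$ and, as long as possible, add a vertex at distance two from $D_H$ in $G[K_H]$. The resulting set is independent, and the edges of $G[K_H]$ that meet it connect $K_H$. These edges are uncut by (3.1).

Let $\omega_H$ be the weight of the uncut edges from $D_H$ to $V\setminus K_H$. The choice of $q_H$ gives $\omega_H\ge1$, and
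$$d(D_H)\ge2(|K_H|-1)+2\omega_H=d(A\cap K_H)+2\omega_H .$$

Say that distinct loose components $H,H'$ *conflict* if an edge joins $D_H$ to $D_{H'}$. Such an edge is uncut by (3.1), so $H$ conflicts with at most $\omega_H$ others. Take a maximal conflict-free family $\mathcal I$ of loose components. Then
$$\ell\le\sum_{H\in\mathcal I}(1+\omega_H)\le2\sum_{H\in\mathcal I}\omega_H.$$
Put
$$K=\bigcup_{H\in\mathcal I}K_H,\qquad D=\bigcup_{H\in\mathcal I}D_H,\qquad A'=(A\setminus K)\cup D .$$
By (3.3), $(z',A')$ is a pair, and the preceding inequalities give $d(A')\ge d(A)+\ell$.

*Step 3: the new tight components.* Let $C$ be a tight component of $(z',A')$. It suffices to show that $C$ is settled or contains the roots of two loose components of $(z,A)$.

Call the components of $B_{A\setminus K}$ *pieces*. Each vertex of $K$ is a piece by itself, by (3.3). We claim that

$(\ast)$ a piece $P\subset C\setminus K$ with no cut edge to $D$ is a tight component of $(z,A)$.

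Indeed, for $u\in P$ the least margin over the new cube is
$$0=\mu_u+2c(u,A\cap K)-2c(u,D)=\mu_u+2c(u,A\cap K).$$
So $\mu$ vanishes on $P$, and no cut edge joins $P$ to $A\cap K$. No uncut edge does either, since the uncut edges at $A\cap K$ stay inside $K$. Thus $P$ is a component of $B_A$. It is a subtree of $C$ with unit weights, which proves $(\ast)$.

Each $K_H$ with $H\in\mathcal I$ is connected in $B_{A'}$, so it either lies in $C$ or is disjoint from $C$. There are three cases.

1. *$C$ contains at least two of these sets.* Then it contains two roots of loose components.

2. *$C$ contains exactly one, say $K_H$.* Let $q_Hv$ be the uncut edge chosen in Step 1. It belongs to $B_{A'}$, so $v\in C\setminus K$. Let $P$ be the piece containing $v$. Every edge from $P$ to $D$ belongs to the tree $C$ and joins its disjoint subtrees $P$ and $K_H$. Hence $q_Hv$ is the only such edge. By $(\ast)$, $P$ is a tight component of $(z,A)$. It differs from $H$, and the edge $q_Hv$ shows that it is loose. So $C$ contains the roots of $H$ and $P$.

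3. *$C$ contains none.* Then $C$ is a piece with no edge to $D$. By $(\ast)$ it is a tight component of $(z,A)$, and by the maximality of $\mathcal I$ it is not loose. Its root is neutral in $z'$, so $C$ is settled for $(z',A')$. ∎

**Theorem 3.3 (stability bound).** Every $R$-stable cut $x$ satisfies
$$M(x)\ge n-\max\Big\{1,\ \frac n{2^{R+1}-1}\Big\}.$$
In particular, (1.1) holds if $R\ge\lfloor\log_2n\rfloor$. For every $R\ge0$, equality is attained on infinitely many connected unweighted graphs.

*Proof.* The inequality is trivial for $R=0$. For $R\ge1$, start from $(z_0,A_0)=(x,\varnothing)$ and apply Lemma 3.2 repeatedly to obtain pairs $(z_j,A_j)$. By induction, every cut in $Q(z_j,A_j)$ is within $j$ rounds of $x$, so it is 1-stable when $j<R$.

If $V$ is a tight component at some stage, then $M(x)=n-1$ by (3.2). Otherwise we reach $(z_R,A_R)$, where $z_R$ is 1-stable. The numbers $t_j=t(z_j,A_j)$ satisfy $t_j\ge2^{R-j}t_R$. By Lemmas 3.1 and 3.2,
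$$M(x)\ge d(A_R)\ge2(t_1+\dots+t_R)\ge(2^{R+1}-2)\,t_R\ge(2^{R+1}-2)(n-M(x)).$$
This rearranges to $n-M(x)\le n/(2^{R+1}-1)$.

For sharpness, take a cycle of length $4m$ with signs $++--++--\cdots$. Make each of its vertices the root of a complete binary tree of height $R$, join siblings by an edge, and give children the sign opposite to their parent. Then $n=4m(2^{R+1}-1)$ and $M=n-4m$.

Each triangle has two cut edges, the largest possible number. As long as no root is flipped, this remains true after every round, because rounds preserve the cut value. Each triangle then contributes $0$ or $2$ to the margin of each of its vertices, and the cycle contributes $0$, so the cut stays stable. A vertex with children has margin at least $2$ until one of its children is flipped. Hence a vertex of height $j$ is not flipped in the first $j$ rounds, and the cut is $R$-stable. ∎

### 3.2. Random selection and the limit value

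**Theorem 3.4 (Edwards–Erdős bound).** For every $p\in[1,\infty]$ and every nonconstant $x^0$, almost surely all but finitely many iterates of SI are cuts satisfying (1.1). Moreover,
$$\mathbb E\tau_{(n-1)/4}\le2W(\log_2n+2)\,n^{2n}.$$

*Proof.* Put $R=\lfloor\log_2n\rfloor$, and let $x$ be a stable cut with $M(x)<n-1$. By Theorem 3.3, some sequence of at most $R$ rounds leads from $x$ through stable cuts to an unstable one. By Lemma 2.2, SI follows this sequence with probability at least $4^{-nR}\ge n^{-2n}$, and its next step is then increasing. Apply Corollary 2.3 with $L=R+1$. ∎

**Remark 3.5.** The proof of the inequality in Theorem 3.3 never refers to the two sides of a cut. It uses only that flipping a vertex reverses the status of its edges. It therefore applies to an Ising energy $\mathcal H(x)=-\sum J_{ij}x_ix_j$ with nonzero integer couplings of either sign. Here the weights are $|J_{ij}|$, "cut" means $J_{ij}x_ix_j>0$, and $M=-2\mathcal H$.

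Zero-temperature Glauber dynamics (see [GNS00]) flips a randomly chosen spin if this lowers the energy, and with probability $1/2$ in a tie. It can perform any round one vertex at a time. So on every finite connected graph it almost surely ends with $\mathcal H\le-(n-1)/2$.

We now separate the two sources of randomness. The existence of a cut of the following size is known [EGK97].

**Theorem 3.6 (arbitrary subgradient ties).** Suppose that the choice in (b) is uniform, while ties in (a) are broken by any rule depending on the past. Then the final cut value is almost surely at least $W/2+n/6$, and this is sharp. If the choice in (b) is also arbitrary, the final value can be $W/2$.

*Proof.* Start from a stable cut with $M<2n/3$. If a side contains a neutral vertex, then the vertex preceding all others on that side is free. With probability at least $2^{-n}$, it is the only vertex flipped.

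Consider the event that SI makes such single flips on the negative side until that side has no neutral vertex, and then does the same on the positive side. We stop early if an unstable cut appears. This takes at most $2n$ steps and has probability at least $2^{-2n^2}$. By Corollary 2.3, whose proof does not use the distribution in (a), it suffices to show that an unstable cut must appear.

Suppose it does not. Let $y,y'$ be the cuts before and after the second phase, and let $A$ be the set flipped in that phase. During this phase the margins on the positive side never fall, and they rise at the neighbors of a flipped vertex. So $A$ is independent and neutral in $y$.

For $u\notin A$, put $b_u=(h_u(y)+h_u(y'))/2$. This is an integer. It is positive, because $h_u(y)>0$ on the negative side and $h_u(y')>0$ on the positive side. It is also at least $|h_u(y)-h_u(y')|/2$, which is the weight of the edges from $u$ to $A$. Neutral vertices have weighted degree at least two, so
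$$M=\sum_{u\notin A}b_u\ge\max\{n-|A|,\ 2|A|\}\ge\frac{2n}3,$$
a contradiction.

For sharpness, take unweighted triangles $a_ib_ic_i$ for $1\le i\le n/3$, and add all four edges between $\{b_i,c_i\}$ and $\{b_{i+1},c_{i+1}\}$. Put all $b_i$ on one side and all $c_i$ on the other, and let the $a_i$ win all ties against them. Whatever the signs of the $a_i$, the cut is stable, $M=2n/3$, and only the $a_i$ are free.

Finally, $x^{k+1}=x^k$ is admissible at every stable cut. The cycle with signs $++--\cdots$ is stable and has $M=0$. ∎

## 4. Cost analysis

### 4.1. The worst case

For fixed $p$, let $T(n,\eta)$ be the supremum of $\mathbb E\tau_\eta$ over all connected unweighted graphs of order $n$ and all nonconstant initial points.

**Theorem 4.1 (sharp exponent).** For integers $3\le\eta\le n/16$,
$$\frac12\exp\Big(\frac{(\eta-1)^2}{2n}\Big)\le T(n,\eta)\le3e^6n^7\exp\Big(\frac{\eta^2}{2n-18\eta}\Big).$$
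The lower bound holds for all integers $3\le\eta\le(n-1)/4$. In particular, $\ln T(n,\eta)\sim\eta^2/2n$ when $\sqrt{n\ln n}\ll\eta\ll n$.

*Proof.* For the lower bound, take two hubs with $n-2\eta$ common neighbors, and attach $\eta-1$ leaves to each hub. Put the hubs on opposite sides and every leaf opposite to its hub. The cut value is $W/2+\eta-1$, whatever the signs of the common neighbors.

If these signs sum to $\Sigma$, the hubs have margins $\eta-1\pm\Sigma$. Start with $|\Sigma|\le1$. While $|\Sigma|<\eta-1$, the free vertices are exactly the common neighbors, so each step resamples $\Sigma$. By Hoeffding's inequality, the new sum satisfies $|\Sigma|\ge\eta-1$ with probability at most $2\exp(-(\eta-1)^2/2n)$. This proves the lower bound.

For the upper bound, let $x$ be stable with $M<4\eta$. By Corollary 2.3 and $2W\le n^2$, it suffices to show that one of the next two steps is increasing with probability at least
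$$e^{-6}n^{-5}\exp\big(-\eta^2/(2n-18\eta)\big). \tag{4.1}$$

**Scenario 1: a cut edge joins two neutral vertices.** Both are free and flipped with probability at least $1/(4n^2)$. Free vertices on the same side are nonadjacent. So flipping a set of free vertices raises the cut value by twice the number of edges inside that set, and the step is increasing.

**Scenario 2: there is no such edge.** Then the set $A$ of free vertices is independent. For $u\notin A$, let $k_u$ be the number of its neighbors in $A$, and let $b_u$ be its margin in $G-A$. Given $A$, the margin of $u$ after the step is $b_u$ plus a sum of $k_u$ independent fair signs. Also $\sum_{u\notin A}b_u=M$, and $b_u=k_u$ if $u$ is neutral.

We first select a favorable $A$. Let $Z^\pm$ be the sets of neutral vertices on the two sides. A neutral vertex $a$ with $\delta_a$ neutral neighbors is free with probability $1/(1+\delta_a)$. Therefore
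$$Y^\pm=\sum_{u\in Z^\pm\setminus A}(b_u-1)=\sum_{a\in A\cap Z^\pm}(1+\delta_a)-|Z^\pm|$$
has mean zero. It is an integer less than $n^2$, so $\mathbb P(Y^\pm\ge0)\ge n^{-2}$. The orders on the two sides are independent, so both variables are nonnegative with probability at least $n^{-4}$. Fix such an $A$.

If a vertex $u$ that is not neutral has $b_u\le0$, then $k_u\ge1$, and its margin becomes negative with probability at least $1/4$. This is enough for (4.1). Assume therefore that all such vertices have $b_u\ge1$.

On each side, let $X^\pm\ge0$ be the sum of $b_u-1$ over these vertices, and let $N^\pm$ be the number of vertices outside $A$. Then
$$M=\sum_\pm\,(X^\pm+Y^\pm+N^\pm).$$
Hence $|A|\ge n-4\eta$. By symmetry we may assume $X^++N^-\le2\eta$, so that $X^+N^-\le\eta^2$.

Every vertex of $A$ has a neighbor on the positive side. So the numbers $k_u$ on that side sum to at least $n-4\eta$. The vertices with $k_u\le b_u$, which include the neutral ones, contribute at most $M$. Among the remaining vertices there is therefore one with
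$$k_u>b_u,\qquad \rho:=\frac{b_u-1}{k_u}\le\frac{X^+}{n-8\eta}\le\frac{4\eta}n .$$
Since the graph is simple and unweighted, $b_u\le N^-$. Writing $k=k_u$, we obtain
$$k\rho^2=(b_u-1)\rho\le\frac{\eta^2}{n-8\eta}.$$

Choose $j\in\{b_u+1,b_u+2\}$ with the parity of $k$, so that $j\le k$. By the entropy bound for binomial coefficients, a sum of $k$ fair signs equals $-j$ with probability at least $(k+1)^{-1}e^{-k\psi(j/k)}$, where
$$\psi(t)=\sum_{i\ge1}\frac{t^{2i}}{2i(2i-1)}\le g(t):=\frac{t^2}2+\frac{t^4}4\qquad(0\le t\le1).$$
We have $0\le g'\le2$, $j/k\le\rho+3/k$ and $\rho^2/2\le\eta/2n$. Hence
$$k\psi(j/k)\le6+\frac{k\rho^2}2\Big(1+\frac{\rho^2}2\Big)\le6+\frac{\eta^2}{2n-18\eta}.$$
When the sum equals $-j$, the margin of $u$ is negative and the following step is increasing. As $k+1\le n$, this proves (4.1). ∎

### 4.2. Bounded degrees

The slow example above relies on vertices of large degree.

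**Theorem 4.2 (constant number of steps).** Let $p=\infty$. For every $\Delta$ and $\varepsilon\in(0,1)$ there is $k_0=k_0(\Delta,\varepsilon)$ with the following property. If all weighted degrees are at most $\Delta$, then for every nonconstant $x^0$,
$$\mathbb E\operatorname{cut}(x^{k_0})\ge\frac W2+(1-\varepsilon)\frac{n-1}4 .$$

*Proof.* By Lemma 2.1, $x^k$ is a cut for every $k\ge1$. Fix $R$ with $2^{R+1}-1\ge4/\varepsilon$, and put $M^*=(1-\varepsilon/2)(n-1)$. By Theorem 3.3, an $R$-stable cut of a connected graph with at least $n$ vertices has $M\ge M^*$. The positive constants $c_i$ below depend only on $\Delta$ and $R$.

First, let $U(x)$ be the set of vertices whose margin can be made negative by at most $R$ rounds from $x$. To each $v\in U(x)$ attach a new leaf on the opposite side, by an edge of weight $\Delta+1$. Neither end of a new edge can become neutral through rounds. So every sequence of rounds in the enlarged graph is also one in $G$, and the enlarged cut is $R$-stable. Hence
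$$M(x)+2(\Delta+1)|U(x)|\ge M^*. \tag{4.2}$$

Second, fix $v\in U(x^k)$ and a sequence $x^k=y^0,y^1,\dots,y^R$ produced by rounds, with $h_v(y^R)<0$. Let $\mathcal B_j$ be the ball of radius $j$ about $v$. Suppose that, for some $j<R$, the cut $x^{k+j}$ agrees with $y^j$ on $\mathcal B_{R-j+1}$ and has no negative margin in $\mathcal B_{R+1}$.

The vertices of $\mathcal B_{R-j}$ flipped by the next round are then neutral in $x^{k+j}$. By (2.1), they have $s_i=0$ if they win their ties against their neighbors, and no vertex of this ball is forced to flip. As in Lemma 2.2, $x^{k+j+1}$ agrees with $y^{j+1}$ on $\mathcal B_{R-j}$ with probability at least $4^{-|\mathcal B_{R+1}|}$.

So with probability at least $c_1$, one of $x^k,\dots,x^{k+R}$ has a negative margin in $\mathcal B_{R+1}$. Let $\nu(x)$ be the number of negative margins. Since the balls have bounded size, summing over $v$ gives
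$$\sum_{j=0}^R\mathbb E\,\nu(x^{k+j})\ge c_2\,\mathbb E|U(x^k)|. \tag{4.3}$$

Third, start at a vertex of negative margin and move to a neighbor of strictly smaller margin as long as possible. Within $\Delta$ moves we reach a vertex $u$ with no such neighbor. With probability at least $1/(\Delta+1)$ no neighbor precedes $u$, and then $x_us_u\le-1$ by (2.1). Each such $u$ is reached from boundedly many starting vertices. Since $r^{k+1}-r^k\ge\sum_i(|s_i|-x_is_i)$, we get
$$\mathbb E(r^{k+1}-r^k)\ge c_3\,\mathbb E\,\nu(x^k). \tag{4.4}$$

By (4.2)–(4.4), the nondecreasing sequence $m_k=\mathbb EM(x^k)$ satisfies
$$m_{k+R+1}-m_k\ge c_4(M^*-m_k)$$
for some $c_4\in(0,1)$. Also $M^*-m_1\le2(\Delta+1)(n-1)$. After a number of steps depending only on $\Delta$ and $\varepsilon$, the deficit $M^*-m_k$ is therefore at most $\varepsilon(n-1)/2$. ∎

## 5. Conclusion and outlook

The random choices already present in SI raise its worst-case guarantee from $W/2$ to the Edwards–Erdős bound. In the range of Theorem 4.1, an expected budget of $T$ iterations secures a surplus of $(1+o(1))\sqrt{2n\ln T}$ over $W/2$, provided $\ln n\ll\ln T\ll n$.

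The gain is additive and does not improve the approximation ratio $1/2$. On the bipartite hypercube $\{\pm1\}^{2m+1}$, the cut given by the product of $m+1$ coordinates has all margins equal to one. SI never leaves it, although it contains only a fraction $(m+1)/(2m+1)$ of the edges.

Two questions remain open. For unweighted graphs, the worst-case expected time to reach (1.1) itself lies between $e^{n/32-O(1)}$ and $e^{O(n\log n)}$, and we do not know its order. We also do not know whether this time is polynomial when the degrees are bounded.
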